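# Iteration Lower Bounds for Successive DC Penalty Methods on Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A successive, proximal difference-of-convex (DC) penalty method may change its DC decomposition, proximal matrix, and penalty parameter at every iteration. We study how much this freedom can achieve on linear complementarity problems with $n$ pairs and a $P_*(\kappa)$ matrix. For every $\kappa\ge2$ and every $n\ge c_0\log\kappa$, we construct an instance with a unique solution and no spurious stationary point of the bilinear penalty. Started at a specified point of its central path, every such method needs $\Omega(\min\{\kappa,\sqrt{n\kappa}/\log(n\kappa)\})$ iterations to halve that penalty. The bound holds for all feasible descent methods with straight steps, even if they know the solution. For the $\ell_p$-norm penalty, the same instance forces $\Omega(\sqrt{\kappa(n/\log(n\kappa))^{1-1/p}})$ iterations. Conversely, from any strictly feasible point of a $P_*(\kappa)$ problem, some choice of decompositions and proximal matrices halves the bilinear penalty in $\lceil2\kappa\rceil$ iterations. For problems that contain two trivial pairs, as our instances do, we prove that descent paths matching all the lower bounds exist, up to logarithmic factors and constants depending on $p$.

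*2020 Mathematics Subject Classification.* 90C26, 90C33, 90C60.

*Key words and phrases.* DC programming, Linear complementarity problems, Penalty methods, Handicap, Lower bounds.

## 1. Introduction

The DC algorithm (DCA) minimizes a difference $G-H$ of convex functions by repeatedly replacing $H$ with an affine minorant. Flocco et al. (2026) apply a successive, proximal version, called SPDCA, to penalty reformulations of mathematical programs with complementarity constraints. Their penalty problem is

$$
\min_{z=(x,y)\in C}\ f(z)+\gamma\theta_p(z),\qquad \theta_p(z):=\|x\circ y\|_p, \tag{1.1}
$$

where $C\subset\mathbb R^{2n}_{\ge0}$ is convex and compact and $\circ$ is the entrywise product. In iteration $k$, one writes $f+\gamma_k\theta_p=G^k-H^k$, picks $w^k\in\partial H^k(z^k)$ and a matrix $B^k$, and computes

$$
z^{k+1}\in\operatorname*{arg\,min}_{z\in C}\Big\{G^k(z)-H^k(z^k)-\langle w^k,z-z^k\rangle+\tfrac12\|z-z^k\|_{B^k}^2\Big\}. \tag{1.2}
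$$

Their convergence theorem assumes that the stationary points of the penalty function are zeros of it, and it gives no rate. It is natural to hope that well-chosen decompositions and proximal matrices make the method fast under this assumption. This work bounds what such choices can achieve. We allow *arbitrary* convex functions $G^k,H^k$ and *arbitrary* matrices $B^k\succeq0$, selected with full knowledge of the instance.

### 1.1. Application to LCPs

We consider the linear complementarity problem (LCP) of finding a zero of $\theta_p$ in

$$
\mathcal F:=\{(x,y)\in\mathbb R^{2n}_{\ge0}: y=Mx+q\}.
$$

The matrix $M$ belongs to $P_*(\kappa)$ if

$$
\sum_i\big(\xi_i(M\xi)_i\big)_-\le(1+4\kappa)\sum_i\big(\xi_i(M\xi)_i\big)_+\qquad\text{for all }\xi\in\mathbb R^n, \tag{1.3}
$$

where $s_\pm=\max\{\pm s,0\}$. Matrices with this property for some $\kappa$ are known as sufficient, and the least $\kappa\ge0$ is the *handicap*. For such matrices, every stationary point of the bilinear penalty $\theta_1=x^\top y$ on $\mathcal F$ solves the LCP. The handicap therefore quantifies, for LCPs, the assumption made by Flocco et al.

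The handicap also governs interior-point methods. Kojima et al. (1991) reduce $\theta_1$ by a constant factor in $O(\sqrt n(1+\kappa))$ iterations. Ma et al. (2026) improve this to $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$. The handicap can be exponential in the input size (de Klerk and E.-Nagy 2011), but that alone does not bound the number of iterations from below.

The lower bounds for DCA by Abbaszadehpeivasti et al. (2024) and Gratton and Toint (2026) concern a fixed decomposition. Closest in spirit to our work is Jarre (2013), who shows that polygonal descent paths for Nesterov's quartic Chebyshev–Rosenbrock function need exponentially many segments. Allamigeon et al. (2018) count segments in neighborhoods of the central path of a linear program. We are not aware of a published lower bound for all descent methods that is linear in the handicap or has order $\sqrt{n\kappa}$.

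### 1.2. Summary of Contributions

Let $\kappa\ge2$ and $n\ge c_0\log\kappa$ for a sufficiently large absolute constant $c_0$, and put $L=\log(n\kappa)$. Call $z^0,\dots,z^N\in\mathcal F$ a *$p$-descent path* if $\theta_p\le\theta_p(z^k)$ on each segment $[z^k,z^{k+1}]$. For $f=0$ and $C\subseteq\mathcal F$, every run of (1.2) that starts in $C$ is such a path.

(i) We construct a $P_*(\kappa)$-LCP with $n$ pairs and a point $z^0$ on its central path. Every $p$-descent path from $z^0$ that halves $\theta_p$ satisfies

$$
N=\Omega\Big(\min\Big\{\kappa,\frac{\sqrt{n\kappa}}{L}\Big\}\Big)\quad(p=1),\qquad
N=\Omega\Big(\sqrt{\kappa\,(n/L)^{1-1/p}}\Big)\quad(1<p\le\infty).
$$

The first bound is the main result. It also covers feasible interior-point methods with classical Newton directions and any step sizes, as long as $\theta_1$ never exceeds twice its initial value.

(ii) We show that these bounds are nearly optimal. On every $P_*(\kappa)$-LCP, some run of (1.2) with $f=0$ halves $\theta_1$ from a given strictly feasible point in $\lceil2\kappa\rceil$ iterations, if $C$ is large enough. So the best dimension-free bound is $\Theta(\kappa)$. If the LCP contains two trivial pairs $0\le b_i\perp1$, then halving descent paths exist with $O(\sqrt{n\kappa}\,L^{3/2})$ steps for $p=1$ and $O_p(\sqrt{\kappa n^{1-1/p}})$ steps for $p>1$. These are existence results, not efficient algorithms.

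The main bound cannot be obtained by counting the turns of the initial sublevel set. That set always contains a polygon with $O(\sqrt\kappa)$ segments that halves $\theta_1$ (Remark 5.5). Instead, we make $\theta_1$ almost concave there, so that a descent path must pay for each step with a decrease proportional to its squared length in one coordinate. A determinant inequality limits how close to concave the penalty can be, and this is the source of the term $\sqrt{n\kappa}$.

Section 2 collects preliminaries. Section 3 constructs the instance, Section 4 proves the lower bounds, and Section 5 proves the upper bounds. Section 6 discusses the scope of the results.

## 2. Preliminaries

Throughout, $\kappa\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. A point of $\mathcal F$ is *strictly feasible* if all its entries are positive.

### 2.1. Descent Steps and DC Steps

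For $d=z'-z=(\Delta x,\Delta y)$, let $Q(d):=\Delta x^\top\Delta y$. Then

$$
\theta_1(z')=\theta_1(z)+\nabla\theta_1(z)^\top d+Q(d), \tag{2.1}
$$

and the vector of products at $z+\tau d$ equals

$$
(1-\tau)\,x\circ y+\tau\,x'\circ y'-\tau(1-\tau)\,\Delta x\circ\Delta y. \tag{2.2}
$$

**Lemma 2.1.** *If $z^k\in C$ and $z^{k+1}$ is given by (1.2), then $f+\gamma_k\theta_p$ is at most its value at $z^k$ on the segment $[z^k,z^{k+1}]$.*

*Proof.* The objective of (1.2) is convex, majorizes $f+\gamma_k\theta_p$, and agrees with it at $z^k$. It is no larger at $z^{k+1}$ than at $z^k$, and by convexity the same holds on the segment. □

The proof applies to any convex majorant that is tight at $z^k$, and to any inexact solution that does not increase the majorant. For $p=1$ there is a converse. Call a step from $z$ to $z'$ *strict* if

$$
\theta_1(z)-\theta_1(z')>|Q(z'-z)|. \tag{2.3}
$$

**Lemma 2.2.** *Let $f=0$, $p=1$, and $\gamma_k=1$. Every strict step between points of $C$ is the unique outcome of (1.2) for some convex quadratic functions $G^k,H^k$ and some $B^k\succ0$. In particular, it is a descent step.*

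*Proof.* Write $\theta_1(z)=\frac12z^\top Jz$ with $J$ symmetric, and let $g=\nabla\theta_1(z)$ and $d=z'-z$. By (2.1) and (2.3),

$$
\beta:=-g^\top d>\max\{0,d^\top Jd\}.
$$

Let $\Pi$ be the orthogonal projector onto $d^\perp$, and put $P=gg^\top/\beta+\lambda\Pi$. Then $Pd=-g$ and $d^\top Pd=\beta$. Both $P$ and $P-J$ are positive on the kernel of $\Pi$, so they are positive definite for large $\lambda$.

For small $\tau>0$, let $G^k$ and $H^k$ be the quadratic forms with Hessians $P-\tau I$ and $P-\tau I-J$, and let $B^k=\tau I$. The objective of (1.2) has Hessian $P$ and gradient $g$ at $z$. Its unique minimizer is therefore $z+d$. □

### 2.2. Sufficient Matrices

We use the following known facts.

- **(F1)** A $P_*(\kappa)$ matrix has nonnegative principal minors (Kojima et al. 1991, Chapter 3).
- **(F2)** If $M\in P_*(\kappa)$ and a strictly feasible point exists, then for every $r\in\mathbb R^n_{>0}$ there is a unique strictly feasible point $z(r)$ with $x\circ y=r\circ r$ (Kojima et al. 1991, Chapter 4).
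- **(F3)** A $P_*(\kappa)$ matrix is row sufficient (Guu and Cottle 1995). Hence every KKT point of $\min_{\mathcal F}\theta_1$ solves the LCP (Cottle et al. 1989).
- **(F4)** $M$ is a $P$-matrix if and only if $\xi\circ M\xi\le0$ implies $\xi=0$. In this case the LCP has exactly one solution for every $q$ (Cottle et al. 2009, Section 3.3).

An LCP is *padded* if it is the direct sum of another LCP, its *core*, and two trivial pairs $0\le b_i\perp1$, $i=1,2$. Padding does not change the handicap. The trivial pairs have products $b_1,b_2$, vanish at every solution, and do not contribute to $Q$.

## 3. The Construction

The instance is a cycle of blocks, each of which repeatedly folds an interval in half. Such folds underlie the examples of Murty (1978) and the sawtooth approximation of the square by Yarotsky (2017). One link of our cycle amplifies by a factor of about $2\sqrt\kappa$. All other links attenuate, each only slightly when there are many blocks.

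Set

$$
\Gamma=\lfloor\sqrt{1+4\kappa}\rfloor,\qquad m=\lceil\log_2(3\Gamma\sqrt n)\rceil.
$$

Then $\Gamma\ge3$ and $m=O(L)$. Since $2(\Gamma^2-1)\ge\Gamma^2+2\Gamma>4\kappa$, we have

$$
2\kappa\le\Gamma^2-1\le4\kappa. \tag{3.1}
$$

**Assumption 1.** $n\ge\max\{81,10m\}$.

This follows from $n\ge c_0\log\kappa$ and is in force in Sections 3 and 4. Define

$$
K=\Big\lfloor\frac n{5m}\Big\rfloor,\qquad a=\max\Big\{0,1-\frac m{K-1}\Big\},\qquad R_i=3\Gamma2^{-i},\qquad h=R_m.
$$

We have $K\ge2$, $K-1\ge n/(15m)$, and $a^{K-1}\le e^{-m}$. Therefore

$$
h^2\le\frac1n,\qquad \Gamma a^{K-1}\le\frac12,\qquad 1-a^2\le\frac{2m}{K-1}\le\frac{30m^2}{n}. \tag{3.2}
$$

### 3.1. The Cyclic Problem

Take variables $u_{j,i}$ for $j=1,\dots,K$ and $i=1,\dots,m$. The *output* of block $j$ is $o_j:=u_{j,m}$, and we write $t:=o_K$. The *inputs* of the blocks are

$$
u_{1,0}:=\Gamma t,\qquad u_{j,0}:=a\,o_{j-1}\quad(j\ge2).
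$$

Define

$$
v_{j,i}=u_{j,i-1}-R_i,\qquad \hat x_{j,i}=u_{j,i}-v_{j,i},\qquad \hat y_{j,i}=u_{j,i}+v_{j,i}. \tag{3.3}
$$

Thus $\hat x_{j,i}\hat y_{j,i}=u_{j,i}^2-v_{j,i}^2$, and $\hat x,\hat y\ge0$ means $u\ge|v|$.

The linear part $A$ of the map $u\mapsto v$ is a weighted cyclic shift with $A^{Km}=\Gamma a^{K-1}I$. By (3.2), $I-A$ is invertible. So (3.3) parametrizes the affine space $\hat y=\hat M\hat x+\hat q$, with rational $\hat q$ and $\hat M=(I+A)(I-A)^{-1}$.

Let $e_j=\sum_i\hat x_{j,i}\hat y_{j,i}$ be the penalty of block $j$. Its quadratic part telescopes:

$$
Q_j:=\sum_{i=1}^m\Delta\hat x_{j,i}\,\Delta\hat y_{j,i}=(\Delta o_j)^2-(\Delta u_{j,0})^2. \tag{3.4}
$$

### 3.2. The Full Instance

To place the starting point on the central path, we repeat one constraint many times, as Deza et al. (2006) do for linear programs. Let $\nu=n-Km-1$, so that $\nu\ge3n/4$. Replace the pair $(K,m)$ by $\nu$ pairs $(\xi_l,\eta_l)$ through the substitution

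$$
\hat x_{K,m}=\xi_1+\dots+\xi_\nu,\qquad \eta_1=\dots=\eta_\nu=\hat y_{K,m},
$$

and pad the result. This gives an LCP $(M,q)$ with exactly $n$ pairs.

Every $z\in\mathcal F$ determines a feasible point of the cyclic problem, and $o_j$ and $t$ are nonnegative affine functions on $\mathcal F$. We have $\theta_1=\sum_je_j+b_1+b_2$. Summing (3.4) gives

$$
Q(d)=(1-a^2)\sum_{j<K}(\Delta o_j)^2-(\Gamma^2-1)(\Delta t)^2. \tag{3.5}
$$

**Lemma 3.1.** *The matrix $\hat M$ is a $P$-matrix, and $M\in P_*(\kappa)$. There is a strictly feasible $z^0$ with $x^0\circ y^0=\mathbf 1/n$, and it satisfies $t(z^0)^2\ge3/4$.*

*Proof.* If $\Delta\hat x\circ\Delta\hat y\le0$, then $|\Delta u|\le A|\Delta u|$ entrywise. Iterating $Km$ times gives $|\Delta u|\le\frac12|\Delta u|$, so $\Delta u=0$. By (F4), $\hat M$ is a $P$-matrix.

Put $\omega_1=1$ and $\omega_j=1/\max\{\Gamma^{-2},a^{2(j-1)}\}$ for $j\ge2$. Then $1\le\omega_j\le\Gamma^2$, $\omega_K=\Gamma^2$, and $a^2\omega_{j+1}\le\omega_j$. By (3.4),

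$$
\sum_j\omega_jQ_j=\sum_{j<K}(\omega_j-a^2\omega_{j+1})(\Delta o_j)^2\ge0. \tag{3.6}
$$

The left-hand side is a combination of the $n$ products $\Delta x_i\Delta y_i$ with coefficients in $[1,1+4\kappa]$. This implies (1.3).

Prescribe the products $w_{j,i}=1/n$, except that $w_{K,m}=\nu/n$. Starting from a value of $t$, the recursion

$$
u_{j,i}=\sqrt{w_{j,i}+(u_{j,i-1}-R_i)^2}
$$

runs once around the cycle and returns a new value of $t$. This map has Lipschitz constant at most $\Gamma a^{K-1}\le1/2$, so it has a fixed point. There, $u>|v|$ and $t^2\ge\nu/n\ge3/4$. Splitting $\hat x_{K,m}$ equally among the copies and setting $b_1=b_2=1/n$ gives $z^0$. □

The next lemma shows that a block with a small penalty has a small output. It controls the positive term in (3.5).

**Lemma 3.2.** *If $z\in\mathcal F$ and $\theta_1(z)\le2$, then $o_j^2\le h^2+e_j$ for all $j$.*

*Proof.* For $s\ge0$ we have

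$$
(s-R_i)^2-R_i^2=s(s-R_{i-1})\le(s^2-R_{i-1}^2)_+.
$$

Taking $s=u_{j,i-1}$ yields

$$
(u_{j,i}^2-R_i^2)_+\le\hat x_{j,i}\hat y_{j,i}+(u_{j,i-1}^2-R_{i-1}^2)_+.
$$

With $X_j:=(o_j^2-h^2)_+$, summation over $i$ gives

$$
X_j\le e_j+(u_{j,0}^2-R_0^2)_+. \tag{3.7}
$$

Because $R_0\ge\Gamma h\ge ah$, the last term is at most $\Gamma^2X_K$ for $j=1$ and at most $a^2X_{j-1}$ for $j\ge2$. Going around the cycle, we obtain

$$
X_K\le\sum_je_j+\Gamma^2a^{2(K-1)}X_K\le2+X_K/4.
$$

Thus $t^2\le h^2+8/3<9$, so $u_{1,0}\le R_0$. Whenever $u_{j,0}\le R_0$, inequality (3.7) gives $X_j\le e_j$. Then $o_j\le2$, and so $u_{j+1,0}\le R_0$ if $j<K$. The claim follows by induction on $j$. □

We now check that the instance fits (1.1). It satisfies the stationarity assumption of Flocco et al. (2026, Assumption 2(iii)), even when stationarity is taken relative to $C$.

**Lemma 3.3.** *The LCP has a unique solution $z^*$. For all sufficiently large $\varrho$, the polytope $C=\{z\in\mathcal F:\mathbf 1^\top x\le\varrho\}$ contains $\{z\in\mathcal F:\theta_1(z)\le2\}$, and $z^*$ is the only point of $C$ with $0\in\nabla\theta_1(z)+\mathcal N_C(z)$.*

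*Proof.* By (F4), the cyclic problem has a unique solution. There, $u=|v|$, and Lemma 3.2 gives $u_{K,0}\le h$. Hence $u_{K,i}=R_i-u_{K,0}$ for $i=1,\dots,m$, and $v_{K,m}=h-u_{K,0}\ge0$. So $\hat x_{K,m}=0$, all copies $\xi_l$ vanish, and $z^*$ is unique.

Along any sequence of feasible points with $\|\hat x\|\to\infty$, each cluster point $\xi$ of $\hat x/\|\hat x\|$ satisfies $\xi\ge0$ and $\hat M\xi\ge0$. By (F4), $\xi^\top\hat M\xi>0$. Thus $\hat x^\top\hat y$ grows quadratically in $\|\hat x\|$. As $\mathbf 1^\top x\to\infty$ in $\mathcal F$, it follows that $\theta_1(z)\to\infty$ and

$$
\nabla\theta_1(z)^\top(z^*-z)=\hat y^\top\hat x^*+\hat x^\top\hat y^*-2\hat x^\top\hat y-b_1-b_2\to-\infty.
$$

So for large $\varrho$, no point with $\mathbf 1^\top x=\varrho$ is stationary. Fact (F3) covers the other points of $C$. □

## 4. Lower Bounds

In this section, $(M,q)$ and $z^0$ are those of Section 3. If $z\in\mathcal F$ and $\theta_1(z)\le1/2$, Lemmas 3.1 and 3.2 give

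$$
t(z^0)-t(z)\ge\sqrt{3/4}-\sqrt{1/2+1/81}>1/7. \tag{4.1}
$$

We bound the number of steps needed to move $t$ this far. The main theorem also allows steps that start uphill.

**Theorem 4.1.** *Suppose Assumption 1 holds. Let $z^1,\dots,z^N\in\mathcal F$ satisfy $\theta_1(z^k)\le2$ for all $k$ and $\theta_1(z^N)\le1/2$. Put*

$$
\mathcal A=\sum_{k=0}^{N-1}\big(\nabla\theta_1(z^k)^\top(z^{k+1}-z^k)\big)_+.
$$

*Then*

$$
N\ge\min\Big\{\frac{\kappa}{49(1+\mathcal A)},\ \frac{\sqrt{n\kappa}}{94m}\Big\}.
$$

*In particular, this holds with $\mathcal A=0$ for every $1$-descent path from $z^0$ that halves $\theta_1$.*

*Proof.* By Lemma 3.2, $\sum_jo_j^2\le Kh^2+2\le3$ at every $z^k$. The outputs are nonnegative, so $\sum_j(\Delta o_j)^2\le6$ in every step. Write $t_k=t(z^k)$. By (3.1), (3.2), and (3.5),

$$
Q(z^{k+1}-z^k)\le\frac{180m^2}{n}-2\kappa(t_{k+1}-t_k)^2.
$$

Insert this in (2.1) and sum over $k$. Since $\theta_1(z^0)=1$ and $\theta_1(z^N)\ge0$,

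$$
2\kappa\sum_{k=0}^{N-1}(t_{k+1}-t_k)^2\le(1+\mathcal A)+\frac{180m^2N}{n}.
$$

By (4.1) and the Cauchy–Schwarz inequality, the left-hand side is at least $2\kappa/(49N)$. One of the two terms on the right is therefore at least $\kappa/(49N)$. The claim follows because $49\cdot180<94^2$. □

**Theorem 4.2.** *Suppose Assumption 1 holds, and let $1\le p\le\infty$. Let $z^1,\dots,z^N\in\mathcal F$ be such that $\theta_p\le2\theta_p(z^0)$ on every segment $[z^k,z^{k+1}]$ and $\theta_p(z^N)\le\theta_p(z^0)/2$. Then*

$$
N\ge\frac1{17}\sqrt{\kappa\,(n/m)^{1-1/p}}.
$$

*Proof.* We have $\theta_p(z^0)=n^{1/p-1}$. By Hölder's inequality, $\theta_1\le2$ on all segments and $\theta_1(z^N)\le1/2$.

Put $\beta=(m/n)^{1-1/p}\ge h^2$. The first block has $m$ pairs, so $e_1\le2\beta$ on all segments. Lemma 3.2 gives $0\le o_1\le\sqrt{3\beta}$. Evaluating (2.2) at the midpoint of a step shows that $-Q_1\le8\beta$. By (3.4),

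$$
2\kappa(\Delta t)^2\le\Gamma^2(\Delta t)^2=(\Delta o_1)^2-Q_1\le11\beta.
$$

Now (4.1) yields $N\ge\frac17\sqrt{2\kappa/(11\beta)}\ge\frac1{17}\sqrt{\kappa/\beta}$. □

**Corollary 4.3.** *Let $C$ be as in Lemma 3.3, and run (1.2) from $z^0$ with arbitrary DC decompositions and matrices $B^k\succeq0$. Assume one of the following.*

*(i) $f=0$ and $\gamma_k>0$ for all $k$.*

*(ii) $f$ is a continuously differentiable DC function, $(\gamma_k)$ is positive and nondecreasing, and $\gamma_0\ge n\kappa L_f$, where $L_f=\operatorname{diam}(C)\max_C\|\nabla f\|$.*

*If $\theta_p(z^N)\le\theta_p(z^0)/2$, then $N$ satisfies the bound of Theorem 4.2. For $p=1$, it also satisfies $N\ge\min\{\kappa/98,\sqrt{n\kappa}/(94m)\}$.*

*Proof.* In case (i), Lemma 2.1 shows that the iterates form a $p$-descent path.

In case (ii), let $V_k=\theta_p(z^k)+(f(z^k)-\min_Cf)/\gamma_k$. By Lemma 2.1, $(V_k)$ is nonincreasing and $\theta_p\le V_k$ on $[z^k,z^{k+1}]$. Moreover, $V_0\le\theta_p(z^0)+1/n\le2\theta_p(z^0)$, so Theorem 4.2 applies. For $p=1$, Lemma 2.1 also gives

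$$
\nabla\theta_1(z^k)^\top(z^{k+1}-z^k)\le L_f/\gamma_k\le1/\kappa.
$$

Thus either $N>\kappa$, or Theorem 4.1 applies with $\mathcal A\le1$. □

**Remark 4.4.** The classical primal-dual Newton direction solves $\Delta y=M\Delta x$ and

$$
y\circ\Delta x+x\circ\Delta y=\sigma\,\frac{\theta_1(z)}n\mathbf 1-x\circ y,\qquad 0\le\sigma\le1.
$$

The derivative of $\theta_1$ in this direction is $(\sigma-1)\theta_1(z)\le0$. So Theorem 4.1 holds with $\mathcal A=0$ for any feasible method that takes such predictor, corrector, or long steps and keeps $\theta_1\le2$.

Suppose such a method, or any $1$-descent method, always halves $\theta_1$ from a central point in $O(n^\alpha\kappa^\beta)$ steps. Taking $n=\kappa$ gives $\alpha+\beta\ge1$, and taking $n=\lceil c_0\log\kappa\rceil$ gives $\beta\ge1/2$. Within these classes, a square-root dependence on the handicap requires dimension exponent at least $1/2$.

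## 5. Upper Bounds

Let $M\in P_*(\kappa)$ now be arbitrary, and assume that a strictly feasible point exists. We prescribe paths in the coordinates $r=\sqrt{x\circ y}$ of (F2), as in target-following methods (Jansen et al. 1996).

Let $z=z(r)$, $z'=z(r')$, and $d=z'-z$. By the arithmetic-geometric mean inequality,

$$
\Delta x_i\Delta y_i=r_i^2+r_i'^2-x_iy_i'-x_i'y_i\le(r_i-r_i')^2.
$$

Together with (1.3), this yields

$$
-4\kappa\|r-r'\|^2\le Q(d)\le\|r-r'\|^2,\qquad \|(\Delta x\circ\Delta y)_-\|_1\le5\kappa\|r-r'\|^2. \tag{5.1}
$$

### 5.1. The Bilinear Penalty

**Theorem 5.1.** *From any strictly feasible point of a $P_*(\kappa)$-LCP, $\theta_1$ can be halved by $\lceil2\kappa\rceil$ strict steps.*

*Proof.* Let $\alpha=1/(1+4\kappa)$, and step from $z(r)$ to $z((1-\alpha)r)$. The penalty drops by $\alpha(2-\alpha)\|r\|^2>4\kappa\alpha^2\|r\|^2$, so the step is strict by (5.1). Finally, $(1-\alpha)^{4\kappa}\le e^{-8/9}<1/2$. □

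To do better when $n$ is smaller than $\kappa$, we replace a segment with strongly negative curvature by two segments on which $\theta_1$ is affine. The proof uses a scaled Cayley transform of $M$; see Rump (2003) for the role of this transform in the theory of $P$-matrices. Put $\Lambda=\sqrt{2\ln(5n)}$, and note that $\Lambda>\sqrt3$.

**Lemma 5.2.** *Let $z=z(r)$ and $z'=z(r')$ satisfy*

$$
Q(z'-z)<-3\|r-r'\|^2\qquad\text{and}\qquad 4\Lambda\sqrt\kappa\,\|r-r'\|\le\min_i\min\{r_i,r_i'\}.
$$

*Then there is a point $z''\in\mathcal F$ with $Q(z''-z)=Q(z'-z'')=0$ and*

$$
\theta_1(z'')\le\tfrac12\big(\theta_1(z)+\theta_1(z')\big)+2\kappa\|r-r'\|^2.
$$

*Proof.* Let $d=z'-z$, $D=-Q(d)$, $\bar z=(\bar x,\bar y)=(z+z')/2$, and $\bar r=\sqrt{\bar x\circ\bar y}$. The Cauchy–Schwarz inequality gives $\bar r\ge(r+r')/2$.

*Step 1: Scaling.* For a direction $e=(\xi,\eta)$ with $\eta=M\xi$, define

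$$
\phi_i(e)=\frac{\bar x_i\eta_i+\bar y_i\xi_i}{2\bar r_i},\qquad
\psi_i(e)=\frac{\bar x_i\eta_i-\bar y_i\xi_i}{2\bar r_i},\qquad
\|e\|_*=\max_i\big(|\phi_i(e)|+|\psi_i(e)|\big).
$$

Then $Q(e)=\|\phi(e)\|^2-\|\psi(e)\|^2$. Since $\xi_i/\bar x_i=(\phi_i-\psi_i)/\bar r_i$ and $\eta_i/\bar y_i=(\phi_i+\psi_i)/\bar r_i$, we have $\bar z\pm e\in\mathcal F$ whenever $\|e\|_*\le\min_i\bar r_i$.

For the direction $d$, we have $\phi_i(d)=(r_i'^2-r_i^2)/(2\bar r_i)$. Hence $\|\phi(d)\|^2\le\|r-r'\|^2<D/3$. As $\|\psi(d)\|^2=\|\phi(d)\|^2+D$, it follows that

$$
\|\psi(d)\|>2\|\phi(d)\|,\qquad \|d\|_*\le\sqrt{3D}. \tag{5.2}
$$

*Step 2: A direction of positive curvature.* Let $\bar X=\operatorname{diag}(\bar x)$ and $\bar Y=\operatorname{diag}(\bar y)$. Expansion in principal minors gives

$$
\det(\bar XM\pm\bar Y)=\sum_{S\subseteq\{1,\dots,n\}}\det(M_{SS})\prod_{i\in S}\bar x_i\prod_{i\notin S}(\pm\bar y_i).
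$$

By (F1), $\det(\bar XM+\bar Y)$ is positive and at least $|\det(\bar XM-\bar Y)|$. So $\phi$ is a bijection from the space of directions onto $\mathbb R^n$, and $\psi=T\phi$ for a matrix $T$ with $|\det T|\le1$.

By (5.2), one singular value of $T$ exceeds $2$. The singular values $\sigma_j<1$ therefore have product at most $1/2$, and

$$
\sum_{\sigma_j<1}(1-\sigma_j^2)\ge1-\prod_{\sigma_j<1}\sigma_j^2\ge\frac34.
$$

Define $e$ by letting $\phi(e)$ be the sum of the corresponding orthonormal right singular vectors, with independent uniform random signs. Then $Q(e)\ge3/4$ for every choice of signs.

Each coordinate of $\phi(e)$ and $\psi(e)$ is a sum of random signs whose squared coefficients add up to at most $1$. By Hoeffding's inequality, its absolute value exceeds $\Lambda$ with probability at most $2/(5n)$. There are $2n$ coordinates, so some choice of signs gives

$$
\|e\|_*\le2\Lambda\le3\Lambda\sqrt{Q(e)}.
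$$

*Step 3: The detour.* Let $Q(\cdot,\cdot)$ be the symmetric bilinear form of $Q$, and put $e'=e+Q(e,d)d/D$. Then $Q(e',d)=0$ and $Q(e')=Q(e)+Q(e,d)^2/D$. By (5.2),

$$
\|e'\|_*\le3\Lambda\sqrt{Q(e)}+\sqrt3\,\frac{|Q(e,d)|}{\sqrt D}\le4\Lambda\sqrt{Q(e')}.
$$

Rescale $e'$ so that $Q(e')=D/4$. By (5.1),

$$
\|e'\|_*\le2\Lambda\sqrt D\le4\Lambda\sqrt\kappa\,\|r-r'\|\le\min_i\bar r_i.
$$

Thus both points $\bar z\pm e'$ are feasible, and $Q(d/2\pm e')=0$. Finally,

$$
\theta_1(\bar z+e')+\theta_1(\bar z-e')=2\theta_1(\bar z)+D/2=\theta_1(z)+\theta_1(z')+D.
$$

Since $D\le4\kappa\|r-r'\|^2$, one of the two points has the required value. □

In a padded problem, a trivial pair can absorb the rise and fall of the penalty along such detours.

**Theorem 5.3.** *From any strictly feasible point of a padded $P_*(\kappa)$-LCP whose core has $n$ pairs, $\theta_1$ can be halved by $O(\sqrt{n\kappa\log(5n)}\,\log\kappa)$ strict steps.*

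*Proof.* Scaling the core by $c>0$ and $b_1,b_2$ by $c^2$ multiplies all products by $c^2$. We may thus assume that the core starts at $z(r^0)$ with $\|r^0\|=1$. For $s\in[0,1]$, put

$$
r(s)=(1-s)r^0+\frac{s}{2\sqrt n}\mathbf 1.
$$

Then

$$
\|r(s)\|^2\le(1-s/2)^2\le1-\tfrac34s,\qquad \min_ir_i(s)\ge\frac s{2\sqrt n},\qquad \|r(s)-r(s')\|\le2|s-s'|.
$$

Let $\delta=1/(32\Lambda\sqrt{n\kappa})\le1/64$. Use the grid $s_0=0$, $s_1=1/(64\kappa)$, and $s_{j+1}=\min\{1,(1+\delta)s_j\}$, stopping at $1$. It has $O(\delta^{-1}\log\kappa)$ points. Write $z_j=z(r(s_j))$ and $d_j=z_{j+1}-z_j$, and connect these points in the core as follows.

- For $j=0$, use the straight segment. By (5.1), $|Q(d_0)|\le16\kappa s_1^2=s_1/4$.
- For $j\ge1$ with $Q(d_j)\ge-3\|r(s_{j+1})-r(s_j)\|^2$, use the straight segment. Here $|Q(d_j)|\le12(s_{j+1}-s_j)^2\le(s_{j+1}-s_j)/4$.
- Otherwise, use the two segments of Lemma 5.2. The lemma applies because $8\Lambda\sqrt\kappa\,\delta s_j\le s_j/(2\sqrt n)$. The new vertex has penalty at most $1-\frac34s_j+8\kappa\delta^2s_j^2\le1-s_j/2$.

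Denote the resulting polygon by $\zeta^0,\dots,\zeta^N$, and let $S_k=\sum_{l<k}|Q(\zeta^{l+1}-\zeta^l)|$. At the vertex $z_j$, and at a detour vertex directly after it, $S_k\le s_j/4$. Hence $\theta_1(\zeta^k)+S_k<1$ for all $k\ge1$.

Keep $b_2$ fixed, and attach to $\zeta^k$ the value

$$
b_1^k=b_1^0+1-\theta_1(\zeta^k)-S_k-k\tau,
$$

where $\tau>0$ is small enough that $b_1^k\ge b_1^0$ for all $k$. In each step, the penalty of the padded problem drops by exactly $|Q(\zeta^{k+1}-\zeta^k)|+\tau$, so the step is strict. One more strict step sets $b_1=b_2=0$ and leaves the penalty $\|r(1)\|^2=1/4$. □

By Lemma 2.2, the paths of Theorems 5.1 and 5.3 are runs of (1.2) with $f=0$ on any convex set $C\subseteq\mathcal F$ that contains them.

### 5.2. The $\ell_p$-Norm Penalties

**Theorem 5.4.** *Let $1<p\le\infty$. From any strictly feasible point of a padded $P_*(\kappa)$-LCP whose core has $n$ pairs, there is a $p$-descent path with $O_p(\sqrt{\kappa n^{1-1/p}})$ steps that halves $\theta_p$.*

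*Proof.* Normalize the initial core point $z(r^0)$ to have $\theta_p=1$, so that $\|r^0\|^2\le n^{1-1/p}$. Let $U\ge1$ be the initial penalty of the padded problem. For $\varepsilon\in(0,1]$ chosen below, put

$$
N=\Big\lceil\sqrt{10\kappa n^{1-1/p}/\varepsilon}\Big\rceil,\qquad s_j=\frac{j^2}{2N^2},\qquad \zeta^j=z((1-s_j)r^0)\quad(0\le j\le N).
$$

Then $\lambda_j:=\theta_p(\zeta^j)=(1-s_j)^2\le1-s_j$ and $\lambda_N=1/4$. Also, $(s_{j+1}-s_j)^2\le2s_{j+1}/N^2$. By (2.2) and (5.1), for $\tau\in[0,1]$,

$$
\theta_p\big((1-\tau)\zeta^j+\tau\zeta^{j+1}\big)\le(1-\tau)\lambda_j+\tau\lambda_{j+1}+\varepsilon\tau(1-\tau)(1-\lambda_{j+1})\le1. \tag{5.3}
$$

For $p=\infty$, take $\varepsilon=1$. Raise $b_1$ to $U$, follow $\zeta^0,\dots,\zeta^N$ in the core, and then set $b_1=b_2=0$. This is an $\infty$-descent path.

For $p<\infty$, take $\mu=\min\{1,p-1\}$ and $\varepsilon=\mu/p$. Let $\beta_j=(U^p-\lambda_j^p)^{1/p}$, so that $\beta_j^p\ge1-\lambda_j$. First move $(b_1,b_2)$ to $(\beta_0,0)$, which is a descent step by convexity. Then attach $(\beta_j,0)$ to $\zeta^j$ for even $j$, and $(0,\beta_j)$ for odd $j$. The penalty equals $U$ at all these vertices.

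By (5.3), and since $s\mapsto s^p$ is convex and $p$-Lipschitz on $[0,1]$, the core contributes at most

$$
(1-\tau)\lambda_j^p+\tau\lambda_{j+1}^p+\mu\tau(1-\tau)\beta_{j+1}^p
$$

to $\theta_p^p$ on the $j$th segment. Since $\tau-\tau^p\ge\mu\tau(1-\tau)$, the trivial pairs contribute

$$
(1-\tau)^p\beta_j^p+\tau^p\beta_{j+1}^p\le(1-\tau)\beta_j^p+\tau\beta_{j+1}^p-\mu\tau(1-\tau)\beta_{j+1}^p.
$$

The sum is at most $U^p$, so each step is a descent step. A final step sets $b_1=b_2=0$. □

We do not claim that the paths of Theorem 5.4 are runs of (1.2).

**Remark 5.5.** Inequality (5.3) also holds for $p=1$ and $\varepsilon=1$, and it needs no padding. So $\theta_1$ can always be halved along $\lceil\sqrt{10\kappa}\rceil$ segments without exceeding its *initial* value. The larger bound of Theorem 4.1 is the cost of requiring descent in *each* step.

We can now state both sides together. Consider all padded $P_*(\kappa)$-LCPs with $n$ pairs and all their strictly feasible starting points. Let $\mathcal D_p(n,\kappa)$ be the supremum, over these, of the least number of steps of a $p$-descent path that halves $\theta_p$.

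**Theorem 5.6.** *There are absolute constants $c_0,c_1,c_2>0$, and constants $C_p$ depending only on $p$, such that for all $\kappa\ge2$ and $n\ge c_0\log\kappa$, with $L=\log(n\kappa)$,*

$$
c_1\min\{\kappa,\sqrt{n\kappa}/L\}\le\mathcal D_1(n,\kappa)\le c_2\min\{\kappa,\sqrt{n\kappa}\,L^{3/2}\},
$$

$$
c_1\sqrt{\kappa\,(n/L)^{1-1/p}}\le\mathcal D_p(n,\kappa)\le C_p\sqrt{\kappa\,n^{1-1/p}}\qquad(1<p\le\infty).
$$

*In particular, $\mathcal D_1(n,\kappa)=\Theta(\kappa)$ if, in addition, $n\ge\kappa L^2$.*

*Proof.* The instance of Section 3 is padded and has $m=O(L)$. Combine Theorems 4.1 and 4.2 with Theorems 5.1, 5.3, and 5.4. □

## 6. Conclusion

The absence of spurious stationary points does not make a successive DC penalty method fast, however its decompositions and proximal matrices are chosen. For the bilinear penalty on $P_*(\kappa)$-LCPs, the best dimension-free bound on the number of iterations per halving is $\Theta(\kappa)$. On padded problems, the worst case for descent paths is $\min\{\kappa,\sqrt{n\kappa}\}$ for $p=1$ and $\sqrt{n\kappa}$ for $p=\infty$, up to logarithmic factors.

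The lower bounds concern a prescribed feasible start and the unweighted penalties in (1.1). They do not say that the instances are computationally hard. By (3.6), a positive row scaling makes them monotone, so they can be solved in polynomial time, for example by the method of E.-Nagy and Végh (2026). On these instances, suitable separate weights for the pairs remove an obstacle that no DC decomposition of the unweighted penalty can remove.

We have not determined the exact logarithmic factors in Theorem 5.6, or whether Theorems 5.3 and 5.4 hold without padding.
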